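\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the maximal eigenvalue formula\\ for a characterization based symmetry test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tail behavior of the Kolmogorov-type symmetry test of Bo\v zin, Milo\v sevi\'c, Nikitin and
Obradovi\'c is governed by the supremum of the maximal eigenvalues of a family of integral operators.
We give an elementary proof of their formula $\sqrt2/(3\arctan(1/\sqrt2))$ for this supremum under the
uniform law on $[-1,1]$. A comparison of two integrals shows that the parameter value $2/3$ is the only
point of global maximum, and a separable differential equation then gives the constant.
No series expansions or numerical computations are needed.
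\end{abstract}

{\small \textbf{keywords:} symmetry tests, degenerate U-statistics, integral operators,
maximal eigenvalue, Bahadur efficiency}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with a common continuous distribution function (d.f.) $F$.
One of the oldest questions of nonparametric statistics is whether such data are compatible with the
hypothesis of symmetry about the origin,
\[
H_0:\ F(x)+F(-x)=1\quad\text{for all }x\in\mathbb R.
\]
The traditional tests use signs, ranks or the empirical d.f. Their efficiencies are studied in
\cite{nikitinBook}.

Another source of tests is provided by characterizations of symmetry. This approach began with Baringhaus
and Henze \cite{BH}, and was continued, among others, by Nikitin and Ahsanullah \cite{NA} and by
Milo\v sevi\'c and Obradovi\'c \cite{MO}; see the survey \cite{survey}. Bo\v zin, Milo\v sevi\'c, Nikitin
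and Obradovi\'c \cite{BMNO} built an integral-type and a Kolmogorov-type test on the following property,
which they attribute to Weso\l owski and to Donati-Martin, Song and Yor:

{\it A random variable $X$ is symmetric about zero whenever, for an independent copy $Y$, the laws of
$|X-Y|$ and $|X+Y|$ coincide.}

Their Kolmogorov-type statistic is the supremum of a family of degenerate U-statistics. Its approximate
Bahadur slope therefore involves the supremum $\varkappa_0$ of the maximal eigenvalues of a family of
integral operators $\mathcal Q(t)$. The result that the authors single out as the mathematical core of their
paper is the evaluation of this constant for the uniform law \cite[Lemma 3.7]{BMNO}:
\begin{equation}\label{kappa}
\varkappa_0=\frac{\sqrt2}{3}\Big(\arctan\frac1{\sqrt2}\Big)^{-1},
\end{equation}
the supremum being attained at $t=2/3$.

The argument in \cite{BMNO} splits an eigenfunction into four pieces and expands two resolvents in the
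eigenbasis of an auxiliary operator. Summing the series gives a transcendental equation for the eigenvalue
when $2/3\le t\le1$, and this equation is differentiated twice at $t=2/3$. To the left of $2/3$ the equation
is different, and the calculation is described as analogous. The outcome is a local maximum; that it is also
the global one is read from a numerical plot. We know of no other proof of \eqref{kappa}. Subsequent work on
eigenvalues in efficiency calculations, such as \cite{MMO} and \cite{EJM}, deals with their approximation.

Our purpose is to prove \eqref{kappa}, including the global maximality and the uniqueness of the maximizer,
without solving the eigenvalue problem for any $t\ne2/3$. We fix an extremal eigenfunction and differentiate
its quadratic form with respect to the parameter. This gives an equality of two integrals, over $[0,1-t]$ and
over $[0,t/2]$, which can hold only when $1-t=t/2$.

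Two observations are taken from the Appendix of \cite{BMNO} and reproved below: the restriction of the
operators to $[0,1]$, and the reflection symmetry of the eigenfunction about $t$ when $2/3\le t\le1$.
Differentiating with the eigenfunction held fixed is the Hellmann--Feynman device, familiar in eigenvalue
optimization (see e.g. \cite{henrot}). Reducing an integral equation with an indicator kernel to differential
equations is also a known technique, used for instance in the study of low-lying zeros of $L$-functions
\cite{FM}, \cite{CCM}. Our last step is the classical Riccati substitution.

Section 2 recalls the statistics and their operators. Section 3 contains the main theorem with its complete
proof, followed by an application. In the Appendix, which is independent of Section 3, we also give a short
derivation of the other exact spectral result of \cite{BMNO}, concerning the integral-type test.

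\section{Test statistics}

Both statistics of \cite{BMNO} are formed from the kernel
\[
\xi(x,y;t)={\rm I}\{|x-y|<t\}-{\rm I}\{|x+y|<t\},\qquad t\ge0.
\]
It is symmetric in $x$ and $y$, and odd in each of them.

\subsection{Statistic $J_n$}

The integral-type statistic $J_n$ is the average of $\xi(X_i,X_j;|X_k|)$ over all triples of distinct indices.
Its limiting null distribution is expressed in \cite[Theorem 2.1]{BMNO} through the eigenvalues of the operator
\[
\mathcal J_F[v](x)=\frac23\int_{\mathbb R}\big(F(|x+y|)-F(|x-y|)\big)v(y)\,dF(y),\qquad v\in L^2(dF).
\]
The next statement is \cite[Theorem 2.2]{BMNO}, obtained there by means of Fourier series.

\begin{theorem}\label{thmJ}
If $F$ is uniform on an interval $[-\vartheta,\vartheta]$, then the non-zero eigenvalues of $\mathcal J_F$ are
exactly the positive roots $\nu$ of
\begin{equation}\label{eigJ}
\tan\frac1{2\sqrt\nu}=\sqrt3\,\cot\frac1{2\sqrt{3\nu}}.
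\end{equation}
\end{theorem}
A proof without series can be found in the Appendix.

\subsection{Statistic $K_n$}

The Kolmogorov-type statistic is
\[
K_n=\sup_{t>0}\Big|\binom n2^{-1}\sum_{i<j}\xi(X_i,X_j;t)\Big|.
\]
The associated operators on $L^2(dF)$ are
\begin{equation}\label{Q}
\mathcal Q(t)[v](x)=\int_{\mathbb R}\xi(x,y;t)v(y)\,dF(y),\qquad t\ge0.
\end{equation}
They are self-adjoint and Hilbert--Schmidt. We write $\nu_1(t)$ for an eigenvalue of $\mathcal Q(t)$ of the
largest absolute value, and put
\[
\varkappa_0=\sup_{t\ge0}|\nu_1(t)|.
\]

From operator theory we need only the Rayleigh principle. {\it If $T$ is a compact self-adjoint operator,
then the largest absolute value of its eigenvalues equals $\|T\|=\max_{\|f\|=1}|\langle Tf,f\rangle|$, and
every unit vector $f$ with $\langle Tf,f\rangle=\|T\|$ satisfies $Tf=\|T\|f$.}

\section{Approximate Bahadur efficiency}

The approximate slope of the Kolmogorov-type test is inversely proportional to $\varkappa_0$. We first find
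this constant for the uniform law, and then return to the test.

\subsection{Maximal eigenvalue}

\begin{theorem}\label{main}
Let $F$ be the uniform d.f. on $[-1,1]$. Then
\[
\varkappa_0=\nu_1\Big(\frac23\Big)=\frac{\sqrt2}{3}\Big(\arctan\frac1{\sqrt2}\Big)^{-1},
\]
and $|\nu_1(t)|<\varkappa_0$ for every $t\neq2/3$.
\end{theorem}

\noindent\textbf{Proof.} {\it Step 1: an extremal eigenfunction.}
Since $\xi$ is odd in each variable, $\mathcal Q(t)$ annihilates the even functions and preserves the odd
ones. Restricting the latter to $[0,1]$, we see that $\mathcal Q(t)$ has the same non-zero eigenvalues as
the operator
\[
\mathcal Q^\star(t)[f](x)=\int_0^1{\rm I}\{|x-y|<t\le x+y\}f(y)\,dy=\int_{|x-t|}^{x+t}f(y)\,dy
\]
on $L^2[0,1]$. Here and below, functions on $[0,1]$ are extended by zero. Put
$q(t,f)=\langle\mathcal Q^\star(t)[f],f\rangle$. The kernel is non-negative, so $|q(t,f)|\le q(t,|f|)$ and
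\[
|\nu_1(t)|=\|\mathcal Q^\star(t)\|=\max\{q(t,f):\ f\ge0,\ \|f\|=1\}.
\]
This function of $t$ is continuous, because the kernel depends continuously on $t$ in $L^2([0,1]^2)$. It
vanishes at $t=0$, and it is non-increasing for $t\ge1$, where the kernel is a.e. equal to
${\rm I}\{t\le x+y\}$. Hence the value $\varkappa_0>0$ is attained in $(0,1]$.

Fix any $t\in(0,1]$ at which it is attained, and a unit vector $f\ge0$ with $q(t,f)=\varkappa_0$. By the
Rayleigh principle, we may take $f$ to be continuous on $[0,1]$, with
\begin{equation}\label{eig}
\varkappa_0f(x)=\int_{|x-t|}^{x+t}f(y)\,dy,\qquad 0\le x\le1.
\end{equation}
Moreover, $f>0$ on $(0,1]$. Indeed, by \eqref{eig} a zero $x\in(0,1]$ forces $f$ to vanish on the
non-degenerate interval $[\,|x-t|,\min(x+t,1)\,]$. Passing from $x$ to $x-t$ as long as $x>t$, we reach a zero
in $(0,t]$, whose interval contains $t$. Thus $f(t)=0$. Then $f$ vanishes on $[0,2t]$, hence on $[t,3t]$, and
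so on, which contradicts $\|f\|=1$.

\medskip
{\it Step 2: the point of maximum.} For $s>0$ we have
\[
q(s,f)=\iint_{|x-y|<s}f(x)f(y)\,dx\,dy-\iint_{x+y<s}f(x)f(y)\,dx\,dy.
\]
As functions of $s$, the two double integrals have the continuous derivatives
\[
2\int_0^\infty f(x)f(s+x)\,dx\qquad\text{and}\qquad 2\int_0^{s/2}f(x)f(s-x)\,dx.
\]
Since $q(s,f)\le\varkappa_0=q(t,f)$ for all $s>0$, these derivatives are equal at $s=t$:
\begin{equation}\label{balance}
\int_0^{1-t}f(x)f(t+x)\,dx=\int_0^{t/2}f(x)f(t-x)\,dx.
\end{equation}
To compare the integrands, apply \eqref{eig} at the points $t+x$ and $t-x$ and subtract:
\begin{equation}\label{reflect}
\varkappa_0\big(f(t+x)-f(t-x)\big)=\int_{2t-x}^{2t+x}f(y)\,dy,\qquad 0\le x\le\min(t,1-t).
\end{equation}
The right-hand side is always non-negative. It is zero when $t\ge2/3$, since then $2t-x\ge3t-1\ge1$.

Both integrands in \eqref{balance} are positive inside their intervals. If $t<2/3$, the left interval is
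the longer one, and on the common part the left integrand is at least the right one. So the left integral is
strictly larger. If $t>2/3$, the right interval is the longer one, and on the common part the integrands
coincide. So the right integral is strictly larger. Therefore $t=2/3$. In particular
$|\nu_1(1)|<\varkappa_0$, and there is no point of maximum beyond $1$ either.

\medskip
{\it Step 3: the value of the maximum.} For $0\le x\le1/3$, relation \eqref{reflect} allows us to put
\[
g(x)=f(\tfrac23-x)=f(\tfrac23+x)>0.
\]
Equation \eqref{eig} at the points $x$ and $\frac23+x$ reads
\[
\varkappa_0f(x)=2\int_0^xg(y)\,dy,\qquad \varkappa_0g(x)=\int_x^1f(y)\,dy.
\]
Hence $\varkappa_0f'=2g$ and $\varkappa_0g'=-f$ on $[0,1/3]$, and the ratio $r=f/g$ satisfies
\[
\varkappa_0r'=2+r^2,\qquad r(0)=0,\qquad r(1/3)=1.
\]
Separating the variables, we obtain
\[
\frac1{3\varkappa_0}=\int_0^1\frac{dr}{2+r^2}=\frac1{\sqrt2}\arctan\frac1{\sqrt2}.
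\]

Finally, $\varkappa_0$ is an eigenvalue at $t=2/3$ by \eqref{eig}, while $-\varkappa_0$ is not. For if $u$ were
a real unit eigenfunction for $-\varkappa_0$, Step 1 would apply to $f=|u|$. The continuous function $u$ would
then have constant sign on $(0,1]$, giving $q(2/3,u)\ge0$. Thus $\nu_1(2/3)=\varkappa_0$. \hfill$\Box$

\medskip
By a change of scale, the uniform law on $[-\vartheta,\vartheta]$ has the same constant $\varkappa_0$, attained
only at $t=2\vartheta/3$.

\subsection{Kolmogorov-type test}

To show where the constant is used, we quote two general formulas from \cite[Theorems 3.4 and 3.6]{BMNO}.
They rest on the tail asymptotics of Gaussian chaos \cite[Chapter 3]{LT}, and they played no part in the proof
above. The limiting null d.f. $F_{\widetilde K}$ of $\widetilde K_n=\sqrt{nK_n}$ satisfies
\[
\log\big(1-F_{\widetilde K}(x)\big)\sim-\frac{x^2}{2\varkappa_0},\qquad x\to\infty.
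\]
Next, let $G(x;\theta)$ be a family of alternatives with $G(x;0)=F(x)$, regular in the sense of
\cite[Section 3]{BMNO}, and let $h$ be the derivative of its density with respect to $\theta$ at zero. Then the
approximate Bahadur slope is
\[
c^*_{\widetilde K}(\theta)=\frac{\theta^2}{\varkappa_0}\,
\sup_{t>0}\Big|\iint_{\mathbb R^2}\xi(x,y;t)h(x)h(y)\,dx\,dy\Big|+o(\theta^2),\qquad\theta\to0.
\]
For the uniform law, Theorem \ref{main} makes both formulas explicit.

\begin{example}
Let $F$ be uniform on $[-1,1]$ and $G(x;\theta)=F(x)e^{-\theta(1-F(x))}$, so that $h(x)=x/2$ on $[-1,1]$.
The double integral equals $2t/3-t^2/2+t^4/24$ for $t\le1$, and is non-negative and non-increasing for
$t\ge1$. Its maximum is $\sqrt3-3/2$, reached at $t=\sqrt3-1$. Consequently,
\[
c^*_{\widetilde K}(\theta)\sim\frac3{\sqrt2}\Big(\sqrt3-\frac32\Big)\arctan\frac1{\sqrt2}\cdot\theta^2
\approx0.303\,\theta^2,\qquad\theta\to0,
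\]
in agreement with \cite[Table 3]{BMNO}.
\end{example}

\section{Conclusion}

We have derived the maximal eigenvalue formula of \cite{BMNO} from the Rayleigh principle and elementary
calculus. The argument covers all values of the parameter at once, so the global maximality of $t=2/3$ no
longer depends on a plot. It also explains this value: it is the one for which the two intervals of
integration in \eqref{balance} have the same length.

\section*{Appendix}

\textbf{Proof of Theorem \ref{thmJ}.} By scaling, take $\vartheta=1$. The kernel of $\mathcal J_F$ is odd in
each variable, so its non-zero eigenvalues are those of the operator
\[
\mathcal J^\star[f](x)=\frac13\int_0^1\big(\min(x+y,1)-|x-y|\big)f(y)\,dy
\]
on $L^2[0,1]$. The corresponding eigenfunctions are continuous. For continuous $f$, the function
$u=\mathcal J^\star[f]$ has $3u'(x)=\int_0^{1-x}f-\int_0^xf+\int_x^1f$, and hence solves the problem
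\begin{equation}\label{bvp}
3u''(x)=-2f(x)-f(1-x),\qquad u(0)=0,\qquad u'(0)+2u'(1)=0.
\end{equation}
It is the only solution, since no non-zero affine function satisfies both boundary conditions. Thus, for
$\nu\ne0$, we have $\mathcal J^\star[f]=\nu f$ if and only if $u=\nu f$ solves \eqref{bvp}.

Let $f_+$ and $f_-$ be the even and odd parts of $f$ about the point $1/2$. The differential equation splits
into $\nu f_+''=-f_+$ and $3\nu f_-''=-f_-$. Its solutions are therefore
\[
f(x)=A\cos\big(a(2x-1)\big)+B\sin\big(b(2x-1)\big),\qquad a=\frac1{2\sqrt\nu},\quad b=\frac a{\sqrt3},
\]
with $a$ and $b$ purely imaginary if $\nu<0$. The boundary conditions become
$A\cos a=B\sin b$ and $A\sin a=\sqrt3\,B\cos b$. They have a non-trivial solution exactly when
\begin{equation}\label{det}
\sin a\,\sin b=\sqrt3\,\cos a\,\cos b.
\end{equation}
For $\nu<0$ this is impossible, as the left-hand side is negative and the right-hand side is positive. Let
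$\nu>0$. If one of $\cos a$ and $\sin b$ vanished, then by \eqref{det} both would, and $a/b=\sqrt3$ would be
rational. So we may divide by $\cos a\,\sin b$, and \eqref{det} is equivalent to \eqref{eigJ}. \hfill$\Box$

\end{document}
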